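# Sharp Separation Thresholds for Penalized Regression-based Clustering of Equal-Sized Truncated Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized regression-based clustering controls a partition through the number of pairs of unequal centroids, or through a concave surrogate for that number. We determine how much separation its global minimizer needs in order to recover $K$ equal-sized spherical Gaussian clusters truncated at radius $r$. The dimension $p$ is fixed, the cluster size is large compared with $\log K$, and the centers are placed in the worst possible way. For $p\le 2$, any fixed center distance above $2r$ suffices for every $K$. For $p\ge3$, no bounded distance suffices. As $K\to\infty$, the $L_0$-constrained estimator of Wu et al. (2016) needs a distance of order $K^{(p-2)/(4p)}$. The best unweighted concave grouping penalty needs order $K^{(p-2)/(2p)}$, even if it is chosen after seeing the data and the true labels. We find both leading constants, and both involve the optimal sphere packing density. The constrained estimator is already inconsistent for sixteen non-overlapping clusters in three dimensions.

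**Keywords:** Clustering consistency, Convex order, Grouping penalty, Lower bound, Sphere packing.

## 1. Introduction

One way to cluster observations $x_1,\dots,x_n\in\mathbb R^p$ is to give each its own centroid $\mu_i$ and to encourage the centroids to coincide (Pelckmans et al., 2005; Hocking et al., 2011; Pan et al., 2013). With $\|\cdot\|$ the Euclidean norm, write $\mathrm{RSS}(\mu)=\sum_i\|x_i-\mu_i\|^2$ and $\mathcal J(\mu)=\sum_{i<j}I(\mu_i\ne\mu_j)$. The constrained form of the method is

$$\min_\mu\ \mathrm{RSS}(\mu)\quad\text{subject to}\quad \mathcal J(\mu)\le J, \tag{1}$$

and the penalized form is

$$\min_\mu\ \frac12\mathrm{RSS}(\mu)+\sum_{i<j}\rho(\|\mu_i-\mu_j\|). \tag{2}$$

We call $\rho$ a *concave penalty* if it is finite, nondecreasing and concave on $[0,\infty)$ with $\rho(0)=0$. Examples are the sum-of-norms penalty $\lambda t$, the truncated lasso penalty (TLP) $\lambda\min(t,\tau)$ of PRclust (Pan et al., 2013), SCAD, MCP, and the $L_0$ penalty $\lambda I(t>0)$. A *solution* always means a global minimizer.

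Wu et al. (2016) developed a consistency theory for (1), under assumptions that restrict the candidate partitions. Their main example consists of Gaussian clusters truncated so that the supports at most touch, and it allows the number of clusters to diverge. This raises the question of whether non-overlapping supports are enough when (1) is solved over all partitions.

Other recovery results do not answer this question. For the sum-of-norms penalty, sufficient conditions were given by Zhu et al. (2014), Panahi et al. (2017) and Sun et al. (2021). Dunlap and Mourrat (2024) showed that this penalty fails on two uniform unit discs whose centers are between $2$ and $45\pi/64\approx2.21$ apart, at every fixed tuning parameter except possibly one. For non-convex penalties, Ma and Huang (2017) showed that the oracle estimator is a local minimizer. Stokell et al. (2021) stressed the gap between local and global statements and observed that all-pairs penalties favor groups of unequal sizes. They proved a global result for a different penalty, built on sorted scalar coefficients.

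We answer the question for $K$ equal-sized truncated Gaussian clusters of radius $r$, in fixed dimension and with cluster size large compared with $\log K$. On the line and in the plane, any fixed gap between the supports is enough, for every $K$. From dimension three on, the worst-case center distance required grows with $K$, and we find it up to a factor $1+o(1)$. In the limiting case of uniform balls, the thresholds are as follows, where $\delta_p$ is the optimal sphere packing density of $\mathbb R^p$.

| | $p\le2$, every $K\ge 2$ | $p\ge3$, $K\to\infty$ |
|---|---|---|
| Problem (1), best $J$ | $2r$ | $2r\,\delta_p^{1/p}K^{(p-2)/(4p)}$ |
| Problem (2), best concave $\rho$ | $2r$ | $2r\,\delta_p^{1/p}K^{(p-2)/(2p)}$ |

The lower bounds concern the partition alone, so they also cover penalties that shrink the fitted centroids.

Several ideas used here have earlier sources. The constraint in (1) bounds the order-two Rényi entropy of the partition, and the competition between distortion and a power of the cell mass is familiar from quantization (Kreitmeier and Linder, 2011). The forced merging of distinct groups resembles the resolution limit of modularity (Fortunato and Barthélemy, 2007). Our hard configurations are built from the packings of least second moment studied by Graham and Sloane (1990) and Sloane et al. (1995).

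Section 2 analyzes the merging and splitting of clusters. Section 3 states the thresholds and gives a small counterexample, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. Merging and Splitting

Merging clusters creates equal pairs, and (1) allows these to be spent on splitting other clusters. We compute the terms of this exchange.

### 2.1 The Model

For $\sigma\in(0,\infty]$, let $\mathrm{TN}(\sigma,r)$ be the law on $\mathbb R^p$ with density proportional to $\exp\{-\|z\|^2/(2\sigma^2)\}I(\|z\|\le r)$. The case $\sigma=\infty$ is the uniform law on a ball.

**Assumption (B0):** The true clusters $C_1,\dots,C_K$ partition $\{1,\dots,n\}$ into sets of size $s=n/K$. For $i\in C_k$ we have $x_i=\nu_k+e_i$, where the $e_i$ are independent with law $\mathrm{TN}(\sigma,r)$.

The centers are *$\Delta$-separated* if $\|\nu_k-\nu_l\|\ge\Delta$ for $k\ne l$. The example of Wu et al. (2016, Section 3.4) has $\sigma=1$ and minimum center distance $2r$. Let $m_k$ be the sample mean of cluster $k$. The oracle estimator $\hat\mu^o$ assigns $m_k$ to every $i\in C_k$, and $J^*=\binom K2s^2$ is the true number of unequal pairs.

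### 2.2 The Cost of Merging

Let $A$ range over the blocks of the partition defined by $\mu$. Put $a_{Ak}=|A\cap C_k|/s$, and let $m_A$ and $m_{Ak}$ be the sample means over $A$ and $A\cap C_k$. Omitting empty intersections, define

$$X_A=\sum_{k\ne l}a_{Ak}a_{Al},\qquad H_A=\sum_k a_{Ak}\|m_{Ak}-m_A\|^2,$$

$$\beta_k=1-\sum_A a_{Ak}^2,\qquad G_k=\sum_A a_{Ak}\|m_{Ak}-m_k\|^2 .$$

Thus $X_A$ measures the pairs wrongly joined in $A$, at cost $H_A$, and $\beta_k$ measures the pairs wrongly separated in $C_k$, with gain $G_k$. Let $X=\sum_AX_A$. The analysis of variance identity and a count of ordered pairs give

$$\frac{\mathrm{RSS}(\mu)-\mathrm{RSS}(\hat\mu^o)}{s}\ge\sum_AH_A-\sum_kG_k,\qquad \frac{2\{\mathcal J(\mu)-J^*\}}{s^2}=\sum_k\beta_k-X. \tag{3}$$

The partition is the true one exactly when $X=0$ and every $\beta_k=0$.

For points $z_1,\dots,z_N$ with mean $\bar z$, write

$$V(z)=\sum_k\|z_k-\bar z\|^2=\frac1N\sum_{k<l}\|z_k-z_l\|^2 .$$

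Let $U(N)$ be the minimum of $V$ over $1$-separated configurations in $\mathbb R^p$, with $U(0)=U(1)=0$. Lemma 2 in Appendix A shows that

$$U(N)\sim \frac{N^{2\theta}}{\kappa_p},\qquad\text{where}\quad \theta=\frac12+\frac1p,\quad \kappa_p=4\Big(1+\frac2p\Big)\delta_p^{2/p}. \tag{4}$$

Merging $N$ tightly packed clusters therefore has a cost of order $N^{1+2/p}$ and yields $X=N(N-1)$. The cost per pair tends to zero exactly when $p>2$.

### 2.3 The Gain from Splitting

Let $e\sim\mathrm{TN}(\sigma,r)$ and $v=E\|e\|^2$. One way to split a cluster is to keep a central ball of radius $t$ and make every other point a singleton. In the population, its gain and its fraction of separated pairs are

$$g(t)=E\{\|e\|^2I(\|e\|>t)\},\qquad b(t)=1-P(\|e\|\le t)^2 .$$

For $p\ge3$, define

$$\Lambda=\max\Big(v,\frac{r^2}2\Big),\qquad \Gamma=\sup_{0\le t<r}\frac{g(t)}{b(t)^\theta}.$$

Since $g(t)\le r^2b(t)$, we have $v\le\Gamma\le r^2$. The next theorem says that, at any price per separated pair, no other way of splitting does better.

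**Theorem 1** *Let $p\ge3$, and let $L$ be any random label with finitely many values, defined jointly with $e$. Put $G=E\|E(e\mid L)\|^2$ and $\beta=1-\sum_jP(L=j)^2$. For every $\lambda>0$ there is a $t\in[0,r]$, not depending on $L$, such that*

$$G-\lambda\beta\le g(t)-\lambda b(t). \tag{5}$$

*Moreover, $G\le\min(\Lambda\beta,\Gamma\beta^\theta)$. If $v\ge r^2/2$, then $\Gamma=\Lambda=v$.*

For uniform balls, $v=pr^2/(p+2)$, so $\kappa_p\Gamma=\kappa_p\Lambda=4r^2\delta_p^{2/p}$. This gives the constants in the table.

## 3. Theory

In each theorem below, $\epsilon\in(0,1)$ is fixed. *With high probability* means with probability at least $1-CK\exp(-cs)$. The positive constants $c$, $C$ and $K_0$ depend only on $p$, $\sigma/r$ and $\epsilon$. In particular, $K$ may grow with $n$.

### 3.1 Clustering Consistency on the Line and in the Plane

**Theorem 2** *Assume (B0) with $p\le2$ and $2(1+\epsilon)r$-separated centers. With high probability, $\hat\mu^o$ is the unique solution of (1) with $J=J^*$. It is also the unique solution of (2) with $\rho(t)=\lambda I(t>0)$, where*

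$$\lambda=\frac{2(1+\epsilon/2)^2r^2}{(p+2)s}.$$

The distance $2r$ cannot be lowered. If two fixed centers are closer than $2r$, the convex hulls of their samples share an interior point with probability tending to one as $s\to\infty$. For any distinct fitted centroids $c_k,c_l$, there are then $i\in C_k$ and $j\in C_l$ with $\langle x_i-x_j,c_k-c_l\rangle<0$. Exchanging their centroids lowers RSS and leaves every grouping penalty unchanged.

Theorem 2 also shows that the $L_0$ penalty removes the planar obstruction that Dunlap and Mourrat (2024) found for the sum of norms.

### 3.2 The Threshold for the $L_0$-constrained Problem

**Theorem 3** *Assume (B0) with $p\ge3$ and $K\ge K_0$.*

*(A) (Recovery) Suppose that $\Delta^2\ge(1+\epsilon)\kappa_p\Gamma K^{1/2-1/p}$. For any $\Delta$-separated centers, with high probability $\hat\mu^o$ is the unique solution of (1) with $J=J^*$.*

*(B) (Failure) Suppose that $4r^2\le\Delta^2\le(1-\epsilon)\kappa_p\Gamma K^{1/2-1/p}$. There are $\Delta$-separated centers such that, with high probability, no solution of (1) has the true partition, for any $J$. Moreover, every solution with $J\ge J^*$ separates at least a fraction $c$ of the within-cluster pairs.*

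The competitor in (B) merges on the order of $\sqrt K$ clusters. This pays for splitting all the others, wherever they lie.

### 3.3 The Threshold for Concave Penalties

**Theorem 4** *Assume (B0) with $p\ge3$ and $K\ge K_0$.*

*(A) (Recovery) Suppose that $\Delta^2\ge(1+\epsilon)\kappa_p\Lambda K^{1-2/p}$. For any $\Delta$-separated centers, with high probability $\hat\mu^o$ is the unique solution of (2) with $\rho(t)=\lambda I(t>0)$ and $\lambda=(1+\epsilon/2)\Lambda/s$.*

*(B) (Failure) Suppose that $4r^2\le\Delta^2\le(1-\epsilon)\kappa_p\Lambda K^{1-2/p}$. There are $\Delta$-separated centers such that, with high probability, no solution of (2) has the true partition, simultaneously for all concave penalties $\rho$.*

Thus no data-dependent choice of concave penalty improves even the leading constant of the $L_0$ penalty. Appendix B shows that Theorems 2 and 4(A) carry over to the TLP with a sufficiently small, data-dependent $\tau$.

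Wu et al. (2016) noted that the constrained and penalized $L_0$ problems need not be equivalent. Theorems 3 and 4 measure the difference. Between the two thresholds, (1) recovers every configuration, while some configurations defeat every concave penalty.

### 3.4 Example: Sixteen Truncated Gaussian Clusters

Take $p=3$, $\sigma=r=1$ and $K=16$. Put four centers at the vertices of a regular tetrahedron with edge $2$, and place the other twelve anywhere that keeps the centers $2$-separated. This is the model of Wu et al. (2016, Section 3.4) with minimum squared center distance $4$.

Merge the first four clusters and make every other observation a singleton. This is feasible in (1) with $J=J^*$, because $\binom{4s}2\ge16\binom s2$. By the law of large numbers, RSS changes by $s\{6-12v+o(1)\}$, where

$$v=\frac{\int_0^1t^4e^{-t^2/2}dt}{\int_0^1t^2e^{-t^2/2}dt}\ge\frac{1/5-1/14}{1/3-1/10+1/56}>\frac12 .$$

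Hence the probability that (1) recovers the true clusters tends to zero.

Proposition 1 of Wu et al. (2016) is conditional on their assumptions (A0) and (A3), which concern every candidate partition and are not enforced in (1). The example shows that such restrictions cannot be dropped. The proof of their Theorem 2 also uses the claim that $\mathcal J(\mu)\le J^*$ permits at most $K$ clusters. That claim is false: block sizes $(2,2,2,2)$ give 24 unequal pairs, while $(4,1,1,1,1)$ give 22.

## 4. Discussion

The failures above are caused by the criterion. Once $\Delta>4r$, joining observations at distance at most $2r$ always recovers the clusters. Counting pairs, however, lets a merger in one place pay for splitting everywhere else, and for $p\ge3$ large mergers are cheap.

The theorems concern global minimizers with unweighted penalties. They do not exclude good local minimizers, such as those that the DC-ADMM algorithm of Wu et al. (2016) may return. They do not cover data-dependent pair weights, unequal cluster sizes, or dimension growing with $K$. For $p\ge3$, the exact thresholds at a given finite $K$ remain open.

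## Appendix A.

We use two published results.

- If $Y$ has a spherically symmetric density that is nonincreasing in the radius, then $P(\|Y-y\|\le t)\le P(\|Y\|\le t)$ for all $y$ and $t$ (Anderson, 1955).
- If bounded random vectors satisfy $E\varphi(\xi)\le E\varphi(Y)$ for all convex $\varphi$, then they can be coupled so that $E(Y\mid\xi)=\xi$ (Strassen, 1965).

**Lemma 1.** *If $\sigma\le\sigma'\le\infty$, then $e\sim\mathrm{TN}(\sigma,t)$ and $e'\sim\mathrm{TN}(\sigma',t)$ can be coupled so that $E(e'\mid e)=e$.*

**Proof of Lemma 1.** The ratio of the second density to the first is nondecreasing in the radius, so the radii can be coupled with $R\le R'$. Take an independent uniform unit vector $u$. Set $e=Ru$, and set $e'=\pm R'u$ with probabilities $(1\pm R/R')/2$. ∎

**Proof of Theorem 1.** *Step 1: a one-dimensional inequality.* Let $Z$ be the squared norm of a $\mathrm{TN}(\sigma',t)$ vector, with distribution function $F$, and suppose that $w=EZ\ge t^2/2$. We claim that

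$$\Psi(z):=E\{ZI(Z\le z)\}-wF(z)^2\ge0,\qquad 0\le z\le t^2. \tag{6}$$

We have $\Psi(0)=\Psi(t^2)=0$ and $\Psi'=F'h$, where $h(z)=z-2wF(z)$. The density $F'(z)\propto z^{p/2-1}\exp\{-z/(2\sigma'^2)\}$ is unimodal. So $h$ is concave up to the mode and convex after it, with $h(0)=0$ and $h(t^2)\le0$. Once $h$ is negative, it therefore stays nonpositive. Thus $\Psi$ is first nondecreasing and then nonincreasing, which proves (6).

If $v\ge r^2/2$, applying (6) to $e$ itself gives $g(t)\le vb(t)\le vb(t)^\theta$, with equality at $t=0$. This proves the last assertion of the theorem.

*Step 2: choice of the central ball.* Suppose that $\lambda\le\Lambda$, and put

$$\Phi(u)=E\{\|e\|^2I(\|e\|\le u)\}-\lambda P(\|e\|\le u)^2 .$$

If $\lambda=\Lambda$, take $t=r$. Otherwise let $t$ minimize $\Phi$ on $[0,r]$. In that case $t<r$, because either $\Phi(r)=v-\lambda>\Phi(0)$, or $r^2>2\lambda$ and $\Phi'(r-)>0$.

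When $t>0$, let $a=P(\|e\|\le t)$ and $v_t=E(\|e\|^2\mid\|e\|\le t)$. Then

$$\lambda a=\max(v_t,t^2/2). \tag{7}$$

For $t=r$ this is the definition of $\Lambda$. For $0<t<r$ it follows from $\Phi'(t)=0$ and $\Phi(t)\le0$.

*Step 3: spreading the central ball.* If $t=0$, put $Y=e$. Otherwise, the uniform law on the ball of radius $t$ has second moment greater than $t^2/2$. By (7) and continuity, some $\sigma'\ge\sigma$ gives $\mathrm{TN}(\sigma',t)$ the second moment $\lambda a$. On $\{\|e\|\le t\}$, generate $Y$ from $e$ by Lemma 1, independently of $L$ given $e$. Elsewhere put $Y=e$. In either case,

$$E(Y\mid e,L)=e,\qquad E\|Y-e\|^2=E\|Y\|^2-v=-\Phi(t).$$

The density of $Y$ is nonincreasing in the radius. Indeed, inside the central ball its ratio to the density of $e$ is nondecreasing and has mean one, so the ratio is at least one at the boundary.

Define $\Phi_Y$ as $\Phi$ with $Y$ in place of $e$. For $u\le t$, (6) with $w=\lambda a$ gives $\Phi_Y(u)\ge0$. For $u\ge t$, we have $\Phi_Y(u)=\Phi(u)-\Phi(t)\ge0$.

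Let $\pi_j=P(L=j)$, and choose $u_j$ with $P(\|Y\|\le u_j)=\pi_j$. Anderson's inequality gives, for every $y$,

$$E\{\|Y-y\|^2I(L=j)\}\ge E\{\|Y\|^2I(\|Y\|\le u_j)\}\ge\lambda\pi_j^2 .$$

Take $y=E(e\mid L=j)$ and sum over $j$. This yields $v-G-\Phi(t)\ge\lambda(1-\beta)$. Since $\Phi(t)=v-g(t)-\lambda\{1-b(t)\}$, we obtain (5).

*Step 4: consequences.* The case $\lambda=\Lambda$ reads $G\le\Lambda\beta$, and this also gives (5) with $t=r$ for $\lambda>\Lambda$. If $\beta=0$, then $G=0$. If $\beta>0$, take $\lambda=\theta\Gamma\beta^{\theta-1}$. By (5) and concavity,

$$G\le\Gamma b(t)^\theta+\lambda\{\beta-b(t)\}\le\Gamma\beta^\theta. \qquad ∎$$

**Lemma 2.** *Relation (4) holds. Let $p\ge3$, and put $\gamma_N=N(N-1)/U(N)$ and $\gamma_K^*=\max_{2\le N\le K}\gamma_N$. Then $\gamma_K^*\sim\kappa_pK^{1-2/p}$. Further, for each $\omega\in(0,1)$ there is an $a_0=a_0(p,\omega)$ with the following property. For at most $K$ points $z_k$ that are $D$-separated, weights $a_k\in[0,1]$, $Q=\sum_{k\ne l}a_ka_l$ and any $y$,*

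$$\sum_ka_k\|z_k-y\|^2\ge D^2\max\Big\{\frac Q{\gamma_K^*},\psi(Q)\Big\},\qquad \psi(Q)=\min\Big\{\frac Q{2a_0},\frac{(1-\omega)Q^\theta}{\kappa_p}\Big\}.$$

**Proof of Lemma 2.** We use two standard properties of $\delta_p$ (see Cohn and Elkies, 2003). A ball of radius $t$ contains at most $\{\delta_p+o(1)\}(2t)^p$ points that are $1$-separated, and periodic packings have densities arbitrarily close to $\delta_p$.

By the first property, the $j$th closest point to the centroid has squared distance at least $\{1-o(1)\}(j/\delta_p)^{2/p}/4$ from it, as $j\to\infty$. Summing over $j\le N$ gives the lower bound in (4). The $N$ points closest to the origin in a nearly optimal periodic packing give the matching upper bound. The formula for $\gamma^*_K$ follows.

Now select each $z_k$ independently with probability $a_k$, and let $N$ be the number selected. Then

$$\sum_ka_k\|z_k-y\|^2\ge D^2EU(N)\ge\frac{D^2E\{N(N-1)\}}{\gamma^*_K}=\frac{D^2Q}{\gamma^*_K}.$$

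Let $a=\sum_ka_k$, so that $Q\le a^2$. By (4), $U(N)\ge(1-\omega/2)N^{2\theta}/\kappa_p-C'$ for all $N$ and some constant $C'$. Jensen's inequality gives $EU(N)\ge(1-\omega)a^{2\theta}/\kappa_p$ whenever $a$ exceeds a suitable $a_0$. If $0<a\le a_0$, then

$$\sum_ka_k\|z_k-y\|^2\ge\frac1{2a}\sum_{k\ne l}a_ka_l\|z_k-z_l\|^2\ge\frac{D^2Q}{2a_0}. \qquad ∎$$

For $\eta\in(0,1)$ and $t\in[0,r)$, let $O_k=\{i\in C_k:\|e_i\|>t\}$. Let $\mathcal E(\eta,t)$ be the event that the following hold for every $k$.

(i) A uniform draw $\hat e$ from $\{e_i:i\in C_k\}$ can be coupled with $e\sim \mathrm{TN}(\sigma,r)$ so that $E\|\hat e-e\|^2\le\eta^2r^2$.

(ii) $1-(1-|O_k|/s)^2\le(1+\eta)b(t)$ and $\sum_{i\in O_k}\|x_i-m_k\|^2\ge(1-\eta)sg(t)$.

Under (i), $\|m_k-\nu_k\|\le\eta r$, and the centered residual $\xi=\hat e-E\hat e$ satisfies

$$\|\xi\|\le(1+\eta)r,\qquad E\|\xi-e\|^2\le\eta^2r^2. \tag{8}$$

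**Lemma 3.** *The event $\mathcal E(\eta,t)$ has probability at least $1-CK\exp(-cs)$, with constants depending only on $p$, $\sigma/r$, $\eta$ and $t/r$. Let $p\ge3$ and $\omega>0$. If $\eta$ is small enough in terms of $p$, $\sigma/r$ and $\omega$, then on this event every partition satisfies*

$$G_k\le(1+\omega)\min(\Lambda\beta_k,\Gamma\beta_k^\theta),\qquad 1\le k\le K. \tag{9}$$

**Proof of Lemma 3.** Cut the ball of radius $r$ into finitely many cells of diameter at most $\eta r/2$. Property (i) holds if the empirical and true cell probabilities are within $\eta^2/8$ in total variation. Apply Hoeffding's inequality to the cell frequencies and to the sample means of $e_i$, $I(\|e_i\|>t)$ and $\|e_i\|^2I(\|e_i\|>t)$. A union bound over $k$ gives the probability estimate.

For (9), let $a\ge1-\beta_k$ be the largest of the fractions $a_{Ak}$. Then $\beta_k\ge2a(1-a)$. The residuals sum to zero, so their mean over the largest piece has norm at most $(1+\eta)r(1-a)/a$. Therefore

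$$G_k\le(1+\eta)^2r^2\Big\{1-a+\frac{(1-a)^2}a\Big\}\le\frac{(1+\eta)^2r^2\beta_k}{2(1-\beta_k)^2}.$$

Since $\Lambda\ge r^2/2$ and $\theta<1$, this proves (9) for all small $\eta$ when $\beta_k$ is below some fixed $\beta_0>0$.

For $\beta_k\ge\beta_0$, let $L$ be the block containing the sampled observation in the coupling (i). Conditional expectation is a contraction in $L_2$, so (8) and Theorem 1 give

$$G_k^{1/2}\le\{\min(\Lambda\beta_k,\Gamma\beta_k^\theta)\}^{1/2}+\eta r .$$

This implies (9) once $\eta$ is small enough. ∎

**Proof of Theorem 2.** Work on $\mathcal E(\eta,0)$ with $\eta\le\epsilon/6$. Let $R=(1+\epsilon/2)r$. The closed balls $B_k$ with centers $m_k$ and radius $R$ are disjoint. Let $W$ be uniform on the unit ball.

We first show that $E\varphi(\xi)\le E\varphi(RW)$ for every convex $\varphi$, in each cluster, if $\eta$ is small. Both vectors have mean zero, so after subtracting an affine function we may assume $\varphi\ge0=\varphi(0)$. Put $M=E\varphi(RW)$. Lemma 1 and convexity give

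$$E\varphi(e)\le E\varphi(rW)\le(r/R)M.$$

Jensen's inequality on balls of radius $\epsilon r/6$ shows that $\varphi\le\{6R/(\epsilon r)\}^pM$ on the ball of radius $(1+\epsilon/3)r$. Hence $\varphi$ is Lipschitz on the ball of radius $(1+\epsilon/6)r$, with constant $C_\epsilon M/r$, where $C_\epsilon$ depends only on $\epsilon$ and $p$. By (8),

$$E\varphi(\xi)\le(r/R+C_\epsilon\eta)M\le M$$

for small $\eta$.

Fix the data, and let $i$ be uniform on $\{1,\dots,n\}$. Strassen's theorem provides a vector $Y$ with $E(Y\mid i)=x_i$ that is uniform on $B_k$ given $i\in C_k$. For every $\mu$,

$$KE\|Y-\mu_i\|^2=\mathrm{RSS}(\mu)/s+KE\|Y-x_i\|^2, \tag{10}$$

and the last term does not depend on $\mu$.

Consider a block $A$ of size $a_As$. Given $i\in A$, the density of $Y$ is at most $1/\{a_A\mathrm{vol}(B_1)\}$. Under this bound, the second moment about a given point is uniquely minimized by the uniform law on the ball of radius $Ra_A^{1/p}$ around that point. Put $w=pR^2/(p+2)$. Since $2/p\ge1$ and $\sum_Aa_A=K$, Bernoulli's inequality gives

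$$KE\|Y-\mu_i\|^2\ge w\sum_Aa_A^{1+2/p}\ge w\sum_Aa_A\Big\{1+\frac2p(a_A-1)\Big\}=wK-\frac{4w}{ps^2}\{\mathcal J(\mu)-J^*\}. \tag{11}$$

Equality holds at $\hat\mu^o$. By (10), $\hat\mu^o$ minimizes $\mathrm{RSS}/2+\lambda\mathcal J$ for $\lambda=2w/(ps)$, which is the stated value.

If equality holds in (11), the balls associated with the blocks tile $\bigcup_kB_k$ up to null sets, and each lies within one $B_k$. For $p=1$, equality in Bernoulli's inequality forces every $a_A=1$. For $p=2$, finitely many discs inside $B_k$ cover its boundary circle. A smaller disc meets that circle in at most one point, so one of the discs is $B_k$ itself. In both cases the blocks are the $C_k$ and their centroids are the $m_k$. This proves uniqueness in (2).

Finally, any $\mu\ne\hat\mu^o$ with $\mathcal J(\mu)\le J^*$ must now have strictly larger RSS. This proves the statement for (1). ∎

**Proof of Theorem 3.** (A) Choose $\omega$ with $(1+\epsilon/2)(1-\omega)>1+\omega$, and work on an event $\mathcal E(\eta,0)$ on which (9) holds. Let $D=\Delta-2r$. For large $K$,

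$$D^2\ge(1+\epsilon/2)\kappa_p\Gamma K^{1-\theta},\qquad D^2>2a_0(1+\omega)\Lambda .$$

Consider a feasible partition other than the true one. By (3), $X\ge\sum_k\beta_k$, and hence $X>0$. Within each block, the points $m_{Ak}$ are $D$-separated. The function $\psi$ is concave with $\psi(0)=0$, so it is subadditive. Lemma 2, followed by (9) and Jensen's inequality, gives

$$\sum_AH_A\ge D^2\psi(X)>(1+\omega)\min\{\Lambda X,\Gamma K^{1-\theta}X^\theta\}\ge\sum_kG_k .$$

By (3), this partition has larger RSS than $\hat\mu^o$. Among vectors with the true partition, $\hat\mu^o$ is the unique minimizer of RSS.

(B) Choose $\eta$ so that $(1+\eta)^3(1-\epsilon)<(1-\eta)^2$ and (9) holds with $\omega=1$. Choose $t<r$ with $g(t)\ge(1-\eta)\Gamma b(t)^\theta$, and work on $\mathcal E(\eta,t)$. Put

$$N=\big\lceil\{(1+\eta)b(t)K\}^{1/2}\big\rceil+1 .$$

Let $\nu_1,\dots,\nu_N$ be $\Delta$ times a configuration attaining $U(N)$. Place the other centers in any $\Delta$-separated way.

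Define $\mu$ by merging the first $N$ clusters at their common mean. In each other cluster, put $\mu_i=x_i$ for $i\in O_k$ and $\mu_i=m_k$ otherwise. The merger creates $N(N-1)s^2$ equal ordered pairs. By (ii), the splitting destroys at most $(1+\eta)b(t)Ks^2$ of them. Thus $\mathcal J(\mu)\le J^*$.

Since $\Delta\ge2r$, we have $\|m_k-m_l\|\le(1+\eta)\|\nu_k-\nu_l\|$. By (4), as $K\to\infty$,

$$\begin{aligned}\frac{\mathrm{RSS}(\mu)-\mathrm{RSS}(\hat\mu^o)}{sK}&\le\frac{(1+\eta)^2\Delta^2U(N)}K-\Big(1-\frac NK\Big)(1-\eta)g(t)\\&\le\{(1+\eta)^3(1-\epsilon)-(1-\eta)^2+o(1)\}\Gamma b(t)^\theta .\end{aligned}$$

For large $K$ this is at most $-c'r^2$, for a constant $c'>0$. Every solution with $J\ge J^*$ does at least as well as $\mu$. By (3) and (9), it satisfies $K^{-1}\sum_k\beta_k\ge c'r^2/(2\Lambda)$. For $J<J^*$, the true partition is infeasible. ∎

**Proof of Theorem 4.** (A) Use (9) with $\omega=\epsilon/4$, and put $D=\Delta-2r$. By (3) and Lemma 2, the objective at $\mu$ exceeds that at $\hat\mu^o$ by at least

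$$\frac s2\Big[\Big(\frac{D^2}{\gamma^*_K}-s\lambda\Big)X+\{s\lambda-(1+\omega)\Lambda\}\sum_k\beta_k\Big].$$

Both coefficients are positive for large $K$. So every solution has the true partition and therefore equals $\hat\mu^o$.

(B) Let $\eta=\epsilon/8$. The ratio $g(t)/b(t)$ equals $v$ at $t=0$ and tends to $r^2/2$ as $t\to r$. Choose $t<r$ with $g(t)\ge(1-\eta)\Lambda b(t)$, and work on $\mathcal E(\eta,t)$.

Choose $N\le K-1$ with $\gamma_N=\gamma^*_{K-1}$. As $K\to\infty$, we have $N\to\infty$ and $\gamma_N\sim\kappa_pK^{1-2/p}$. Let $\nu_1,\dots,\nu_N$ be $\Delta$ times a configuration attaining $U(N)$. Put $\nu_{N+q}=qMu$ for $1\le q\le K-N$, where $u$ is a unit vector and $M$ is fixed below. We will show that a penalty strong enough to hold a remote cluster together must merge some of the first $N$ clusters.

Suppose that some concave $\rho$ admits a solution with the true partition and distinct centroids $c_1,\dots,c_K$. Write $\phi=s\rho$ and $d_{kl}=\|c_k-c_l\|$. These centroids minimize

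$$F(c)=\frac12\sum_k\|c_k-m_k\|^2+\sum_{k<l}\phi(\|c_k-c_l\|).$$

The function $\phi$ is subadditive. Its right derivative $\phi'$ is nonincreasing, with $0\le\phi'(d)\le\phi(d)/d$. For $d>0$ and $z\ge0$,

$$\phi(z)-\phi(d)\le\phi'(d)(z-d)\le\frac{\phi'(d)}{2d}(z^2-d^2). \tag{12}$$

*Step 1: remote centroids stay remote.* Replacing $c_1$ by $c_2$ cannot lower $F$, and neither can replacing $c_2$ by $c_1$. Adding the two inequalities gives

$$2\phi(d_{12})\le\langle c_1-c_2,m_1-m_2\rangle\le2Bd_{12},\qquad B=\|\nu_1-\nu_2\| .$$

Hence $\phi(z)\le B\max(z,d_{12})$ for all $z$. Let $f=\max_k\|c_k-m_k\|$, so that $d_{12}\le2B+2f$. From $F(c)\le F(m)$ and subadditivity,

$$f^2/2\le\tbinom K2\phi(2f)\le K^2B(B+f).$$

So there is a $T$, independent of $M$, $\rho$ and the data, such that $\|c_k\|\le T$ for $k\le N$ and $\|c_{N+q}-qMu\|\le T$ for all $q$. Fix $M\ge\max(10T,2KB/\eta)$. Distances among the first $N$ centroids are below $M/2$, all other distances exceed $M/2$, and $\phi'(M/2)\le B$.

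*Step 2: the penalty must be strong.* For $l<K$, put $w_l=\phi'(d_{Kl})/d_{Kl}$. Then $\sum_lw_l\le2KB/M\le\eta$. By (12), up to a constant, the function

$$y\mapsto\frac12\|y-m_K\|^2+\frac12\sum_{l<K}w_l\|y-c_l\|^2$$

majorizes $F$ as a function of its last argument, with equality at $c_K$. It is therefore minimized at $c_K$, so

$$c_K-m_K+\sum_{l<K}w_l(c_K-c_l)=0. \tag{13}$$

For each $i\in O_K$, move $\mu_i$ from $c_K$ to $c_K+x_i-m_K$. By (12) and (13), the loss of observation $i$ plus its penalties with the other clusters changes by at most $-(1-\eta)\|x_i-m_K\|^2/2$. Within $C_K$, at most $(1+\eta)b(t)s^2/2$ pairs become unequal, each at distance at most $2r$. Optimality and (ii) give

$$\phi(2r)\ge\frac{(1-\eta)^2g(t)}{(1+\eta)b(t)}\ge(1-4\eta)\Lambda .$$

Let $S=\sum_{k<l\le N}\min\{d_{kl}/(2r),1\}$, which is positive. By concavity,

$$\sum_{k<l\le N}\phi(d_{kl})\ge(1-4\eta)\Lambda S. \tag{14}$$

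*Step 3: comparison with a merger.* From now on, $c$, $m$ and $\nu$ denote the lists of the first $N$ vectors. Replace $c_1,\dots,c_N$ by their mean $\bar c$. The quadratic part of $F$ changes by $\{V(m)-V(c-m)\}/2$, and the penalties in (14) vanish.

For a fixed $q$, put $h_k=\|\bar c-c_{N+q}\|-d_{k,N+q}$. Then $h_k\le\|c_k-\bar c\|$, and $\sum_{k\le N}h_k\le0$ by convexity of the norm. Also $d_{k,N+q}\in[qM-2T,qM+2T]$. By (12), the penalties involving $c_{N+q}$ increase by at most

$$\sum_{k\le N}\{\phi'(d_{k,N+q})-\phi'(qM+2T)\}h_k\le\{\phi'(qM-2T)-\phi'(qM+2T)\}\sum_{k\le N}\|c_k-\bar c\| .$$

The intervals $[qM-2T,qM+2T]$ are disjoint and lie above $M/2$. The total increase over all $q$ is thus at most

$$\phi'(M/2)\,\frac2N\sum_{k<l\le N}d_{kl}\le\frac2N\sum_{k<l\le N}\phi(d_{kl}).$$

The merger cannot lower $F$, so (14) yields

$$V(m)-V(c-m)\ge2(1-2/N)(1-4\eta)\Lambda S. \tag{15}$$

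*Step 4: an opposing bound.* Let $z=(z_1,\dots,z_N)$ be any list, with $\mathcal J(z)$ unequal pairs, and let $A$ range over its groups of equal entries. Let $\Pi$ be the orthogonal projection that replaces each entry of a list by its group mean minus the overall mean. Then $V(m)-V(z-m)\le\|\Pi m\|^2$. By the choice of $N$,

$$\|\Pi\nu\|^2\le\Delta^2\Big\{U(N)-\sum_AU(|A|)\Big\}\le\frac{\Delta^2}{\gamma_N}\Big\{N(N-1)-\sum_A|A|(|A|-1)\Big\}=\frac{2\Delta^2}{\gamma_N}\mathcal J(z).$$

The entries of $m-\nu$ have norm at most $r$, so the pairwise formula for $V$ gives $\|\Pi(m-\nu)\|^2\le4r^2\mathcal J(z)/N$. Consequently,

$$V(m)-V(z-m)\le2\zeta\mathcal J(z),\qquad\zeta=\big(\Delta/\sqrt{\gamma_N}+r\sqrt{2/N}\big)^2. \tag{16}$$

To pass from $\mathcal J$ to $S$, we round $c$ using a randomly shifted grid, a standard device in geometric approximation (e.g., Arora, 1998). Shift a cubic grid of side $\ell=2r\sqrt p$ uniformly at random, and let $z_k$ be the center of the cell containing $c_k$. Then $Ez_k=c_k$.

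If a coordinate of $c_k-c_l$ equals $y$, the same coordinate of $z_k-z_l$ has mean $y$ and is supported on two consecutive multiples of $\ell$. It is nonzero with probability $\min(|y|/\ell,1)$, and its variance is at most $\ell^2\min(|y|/\ell,1)$. Summing over coordinates and pairs gives

$$E\mathcal J(z)\le S,\qquad EV(z-m)\le V(c-m)+4p^2r^2S/N .$$

Taking expectations in (16), we obtain

$$V(m)-V(c-m)\le2(\zeta+2p^2r^2/N)S .$$

Since $S>0$, comparison with (15) gives

$$(1-2/N)(1-\epsilon/2)\Lambda\le\zeta+2p^2r^2/N .$$

As $K\to\infty$, the left side tends to $(1-\epsilon/2)\Lambda$, while the right side is at most $(1-\epsilon)\Lambda+o(r^2)$. This is a contradiction for $K\ge K_0$. ∎

## Appendix B.

Fix data satisfying (B0) for which $\hat\mu^o$ uniquely minimizes $F_0=\mathrm{RSS}/2+\lambda\mathcal J$, with the $m_k$ distinct. Let $F_\tau$ be the objective in (2) with $\rho(t)=(\lambda/\tau)\min(t,\tau)$. We show that $\hat\mu^o$ uniquely minimizes $F_\tau$ for all small $\tau$.

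Any minimizer $\mu^\tau$ satisfies $F_\tau(\mu^\tau)\le F_0(\hat\mu^o)$. These minimizers are therefore bounded, and every limit point $\mu$ as $\tau\to0$ satisfies $F_0(\mu)\le F_0(\hat\mu^o)$. Hence $\mu^\tau\to\hat\mu^o$.

For small $\tau$, every between-cluster pair thus pays exactly $\lambda$. Every within-cluster distance $d$ satisfies $\max(d,\tau)\le\lambda s/(2r)$, so that pair pays at least $2rd/s$. In each cluster,

$$\sum_{i\in C_k}\langle x_i-m_k,\mu^\tau_i-m_k\rangle=\frac1s\sum_{i<j\in C_k}\langle x_i-x_j,\mu^\tau_i-\mu^\tau_j\rangle\le\frac{2r}s\sum_{i<j\in C_k}\|\mu^\tau_i-\mu^\tau_j\| .$$

Expanding RSS around $\hat\mu^o$ now gives $F_\tau(\mu^\tau)\ge F_\tau(\hat\mu^o)+\|\mu^\tau-\hat\mu^o\|^2/2$. It follows that $\mu^\tau=\hat\mu^o$.
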